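# Normalization and Decidable Type Checking for First-Class Universe Levels with Inhabited Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded first-class universe level is a term whose type names another level as its upper bound. Chan and Weirich proved subject reduction, type safety, consistency and canonicity for TTBFL, a minimal dependent type theory with such levels. They left normalization, decidability and subtyping open. We extend their four theorems to a system with level successors and maxima, concrete lower bounds, and contravariant subtyping. We then add one premise: a level type may be formed only if it provably contains its lower bound. With this premise, well-typed terms are strongly normalizing in every context, and type checking is decidable when the concrete levels form an ordinal below $\omega^\omega$. Upper bounds may still be variables or computed terms, and non-strict bounds always satisfy the premise. For TTBFL itself, without the premise, we prove that a well-typed term is strongly normalizing whenever the normal universe levels in its reducts all reach a constant through a uniformly bounded number of upper bounds.

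## 1 Introduction

Level polymorphism lets one definition serve at every universe of a dependent type theory. When levels are first class, this polymorphism is ordinary function abstraction. When they are also bounded, a type can say that one level lies below another. A proof assistant based on such a theory needs more than consistency: its type checker evaluates open terms, under hypotheses that may be false, and must terminate.

Kovács [13] gave models of first-class levels with an internal order. Bezem, Coquand, Dybjer and Escardó [2] gave a syntax with constraints in which levels are separate from terms. Chan and Weirich [4] introduced TTBFL, which has a type $\mathsf{Level}{<}\,\ell$ for every level term $\ell$, and proved subject reduction, type safety, consistency and canonicity. Their logical relation covers closed terms only. They ask about normalization and decidable type checking, and they propose subtyping rules whose consistency they do not prove.

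Several neighbouring systems have since been shown to normalize and to have decidable type checking. Danielsson, Favier and Kubánek [7] treat an Agda-style type of levels without bounds. Hu [9] has cumulativity, covariant subtyping, and a type of levels below $\omega\cdot n+\omega$ for each numeral $n$. Jiang and Hu [11] treat contravariant subtyping with external natural numbers as levels. None of these systems allows the bound of a level to be a variable.

We give positive results for bounds that are terms. Our contributions are the following.

- We define $\mathrm{TTBFL}^+$, which extends TTBFL with successors, maxima, concrete lower bounds and contravariant subtyping (Section 3). It satisfies **subject reduction, type safety, consistency and canonicity** (Theorems 7 and 8, Corollary 12).
- We define $\mathrm{TTBFL}^g$ by adding one premise, the *guard*, which requires level types to be inhabited. It has the same four properties and is **strongly normalizing in every context** (Corollary 13).
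- We prove that **type checking in $\mathrm{TTBFL}^g$ is decidable**, for arbitrary terms, when the concrete levels form an ordinal below $\omega^\omega$ (Theorem 18).
- For **unmodified TTBFL**, we measure the *depth* of a level by the number of bounds separating it from a constant. A well-typed term is strongly normalizing if the normal universe levels in its reducts have uniformly bounded depth (Theorem 24).

We do not claim that every term of TTBFL normalizes. Like TTBFL, our systems have untyped conversion, no $\eta$-rules and no inductive types. The algebraic laws of levels hold in level comparison and subtyping, but are not added to conversion. The proofs are not mechanized.

## 2 Motivation

A reducibility proof defines the meaning of a universe by recursion on its level, so it must assign an ordinal to each stuck level term. Without bounds, one default value serves for all such terms, as in [7]. With bounds, no assignment need exist. The hypothesis
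$$f:\Pi x{:}\mathsf{Level}{<}\,\omega.\ \mathsf{Level}{<}\,x$$
produces the descending sequence $5,\ f\,5,\ f\,(f\,5),\dots$

We therefore write level types as intervals $\mathsf{Level}[i,\ell)$, where the *floor* $i$ is concrete, and require a derivation of $i<\ell$. The floor then serves as the default value. A hypothesis
$$f:\Pi x{:}\mathsf{Level}[1,\omega).\ \mathsf{Level}[0,x)$$
is allowed, but it cannot be iterated. Similar conditions make reduction under binders safe for coercion constraints [6] and for sized types [1].

Non-strict bounds are unaffected by the guard, because $\mathsf{Level}[0,{\uparrow}k)$, the type of levels at most $k$, is always well formed. A strict variable bound needs only a higher floor on that variable. For example, the higher-rank identity of [4] becomes
$$\begin{aligned}
\mathsf{Id}&:=\lambda z{:}\mathsf{Level}[1,\omega).\ \Pi y{:}\mathsf{Level}[0,z).\ \Pi A{:}\mathsf U\,y.\ A\to A,\\
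\mathsf{id}&:=\lambda z{:}\mathsf{Level}[1,\omega).\ \lambda y{:}\mathsf{Level}[0,z).\ \lambda A{:}\mathsf U\,y.\ \lambda x{:}A.\ x.
\end{aligned}$$
We still have $\mathsf{Id}\,z:\mathsf U\,z$, and the self-application $\mathsf{id}\;2\;1\;(\mathsf{Id}\,1)\;(\mathsf{id}\,1)$ is still well typed. Level types remain in the lowest universe, functions may return levels, and the empty type may be eliminated into a level type.

## 3 Type theories with level intervals

Fix a limit ordinal $L$ of concrete levels $i,j$. Up to isomorphism, these are the nonempty level sets allowed in [4]. Terms are
$$a,b,A,B,k,\ell::=x\mid i\mid{\uparrow}k\mid k\sqcup\ell\mid\Pi x{:}A.B\mid\lambda x{:}A.b\mid b\,a\mid\bot\mid\mathsf{absurd}_A\,b\mid\mathsf U\,k\mid\mathsf{Level}[i,\ell).$$
We write $b[a]$ for substitution into the body of a binder, and $a\sigma$ for simultaneous substitution. Reduction is generated, in all positions including annotations, by
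$$(\lambda x{:}A.b)\,a\to b[a],\qquad{\uparrow}i\to i+1,\qquad i\sqcup j\to\max(i,j).$$
Conversion $\equiv$ is the equivalence relation that reduction generates.

The judgements are $\vdash\Gamma$, typing $\Gamma\vdash a:A$, comparison $\Gamma\vdash k\le\ell$, and subtyping $\Gamma\vdash A\preccurlyeq B$. We write $k<\ell$ for ${\uparrow}k\le\ell$. The premise "$A$ type" means $A:\mathsf U\,k$ for some $k$, and "$k$ level" means $k:\mathsf{Level}[i,\ell)$ for some $i,\ell$. The empty context is well formed, and $\Gamma,x{:}A$ is well formed if $A$ is a type in $\Gamma$. Each rule below has an implicit well-formed ambient context $\Gamma$.

The first five rules are those of TTBFL.
$$\frac{x{:}A\in\Gamma}{x:A}\,\text{Var}\qquad
\frac{A:\mathsf U\,k\quad x{:}A\vdash B:\mathsf U\,k}{\Pi x{:}A.B:\mathsf U\,k}\,\text{Pi}\qquad
\frac{b:\Pi x{:}A.B\quad a:A}{b\,a:B[a]}\,\text{App}$$
$$\frac{A:\mathsf U\,k\quad\Pi x{:}A.B:\mathsf U\,k\quad x{:}A\vdash b:B}{\lambda x{:}A.b:\Pi x{:}A.B}\,\text{Lam}\qquad
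\frac{A\text{ type}\quad b:\bot}{\mathsf{absurd}_A\,b:A}\,\text{Abs}$$
The remaining typing rules follow. The boxed premise is the guard. It is present in $\mathrm{TTBFL}^g$ and absent from $\mathrm{TTBFL}^+$, and the systems differ in nothing else.
$$\frac{}{\bot:\mathsf U\,0}\,\text{Mty}\qquad
\frac{k\text{ level}}{\mathsf U\,k:\mathsf U\,({\uparrow}k)}\,\text{Univ}\qquad
\frac{\ell\text{ level}\quad\boxed{i<\ell}}{\mathsf{Level}[i,\ell):\mathsf U\,0}\,\text{Level}$$
$$\frac{k\text{ is }i,\ {\uparrow}k_1\text{ or }k_1\sqcup k_2\quad\text{its operands are levels}}{k:\mathsf{Level}[0,{\uparrow}k)}\,\text{Op}$$
$$\frac{k\text{ level}\quad\mathsf{Level}[i,\ell)\text{ type}\quad i\le k\quad k<\ell}{k:\mathsf{Level}[i,\ell)}\,\text{Bound}\qquad
\frac{a:A\quad A\preccurlyeq B}{a:B}\,\text{Sub}$$

A *polynomial* is an expression built from indeterminates and concrete levels by $\uparrow$ and $\sqcup$. Comparison has the rules
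$$\frac{k:\mathsf{Level}[i,\ell)}{i\le k\quad\text{and}\quad k<\ell}\,\text{Hyp}\qquad
\frac{\vec k\text{ levels}\quad p_s(\vec k)\le q_s(\vec k)\ \ (1\le s\le n)}{p_0(\vec k)\le q_0(\vec k)}\,\text{Arith}$$
Rule Arith applies whenever $n\ge0$ and the polynomial inequalities $p_s\le q_s$ for $s\geq 1$ imply $p_0\le q_0$ under every assignment in $L$. It includes transitivity, the semilattice laws, and the inference from $k<\omega$ to ${\uparrow}k<\omega$.

Every subtyping rule has the implicit premises that both sides of its conclusion are types.
$$\frac{A\equiv B}{A\preccurlyeq B}\,\text{S-Conv}\qquad
\frac{A\preccurlyeq B\quad B\preccurlyeq C}{A\preccurlyeq C}\,\text{S-Trans}\qquad
\frac{k\le\ell}{\mathsf U\,k\preccurlyeq\mathsf U\,\ell}\,\text{S-Univ}$$
$$\frac{j\le i\text{ in }L\quad k\le\ell}{\mathsf{Level}[i,k)\preccurlyeq\mathsf{Level}[j,\ell)}\,\text{S-Level}\qquad
\frac{C\preccurlyeq A\quad x{:}C\vdash B\preccurlyeq D}{\Pi x{:}A.B\preccurlyeq\Pi x{:}C.D}\,\text{S-Pi}$$
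The function rule sketched in [4] compares codomains under $x{:}A$. On well-formed types it follows from S-Pi by narrowing (Lemma 3).

For reference, TTBFL has no level operators, comparison judgement or subtyping, and its level types are $\mathsf{Level}{<}\,\ell$. Besides the first five rules, it has these:
$$\frac{\mathsf U\,k\text{ type}}{\bot:\mathsf U\,k}\qquad
\frac{k:\mathsf{Level}{<}\,\ell}{\mathsf U\,k:\mathsf U\,\ell}\qquad
\frac{\mathsf U\,k\text{ type}\quad\ell:\mathsf{Level}{<}\,\ell'}{\mathsf{Level}{<}\,\ell:\mathsf U\,k}\qquad
\frac{i<j\text{ in }L}{i:\mathsf{Level}{<}\,j}$$
$$\frac{a:A\quad B\text{ type}\quad A\equiv B}{a:B}\,\text{Conv}\qquad
\frac{A:\mathsf U\,k\quad k:\mathsf{Level}{<}\,\ell}{A:\mathsf U\,\ell}\,\text{Cumul}$$
$$\frac{k_1:\mathsf{Level}{<}\,k_2\quad k_2:\mathsf{Level}{<}\,k_3}{k_1:\mathsf{Level}{<}\,k_3}\,\text{Trans}$$

## 4 Type safety

Except for Proposition 6, this section applies to both $\mathrm{TTBFL}^+$ and $\mathrm{TTBFL}^g$.

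### 4.1 Reduction and conversion

We abbreviate "strongly normalizing" to SN, and write $\mathrm{nf}(a)$ for the normal form of $a$ when it exists. *Neutral* terms are given by $e::=x\mid\mathsf{absurd}_A\,b\mid e\,a$.

**Lemma 1 (Conversion).** Reduction is confluent. The formers $\Pi$, $\mathsf U$, $\mathsf{Level}$ and $\bot$ are injective up to $\equiv$. Terms headed by different ones are not convertible to each other or to neutral terms.

*Proof.* The rules are left-linear and do not overlap, and orthogonal combinatory reduction systems are confluent [12]. Reduction preserves each listed shape and acts on its components, so the other claims follow by taking a common reduct. ∎

**Lemma 2 (Head expansion).** If $A$, $u$ and $b[u]\,\vec w$ are SN, then so is $(\lambda x{:}A.b)\,u\,\vec w$.

*Proof.* The terms $A,b,u,\vec w$ are SN, so an infinite reduction eventually contracts the head redex. The result is a reduct of $b[u]\,\vec w$. ∎

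### 4.2 Subject reduction and type safety

Each term former has exactly one typing rule other than Sub and Bound, which we call its *own rule*. Following the first premises of Sub and Bound, every typing derivation reaches an instance of the own rule of its subject.

**Lemma 3 (Structural properties).**

1. All judgements admit weakening, substitution and narrowing. Narrowing replaces a declaration $x{:}A$ by $x{:}C$, where $C\preccurlyeq A$.
2. If $a:A$, then $A$ is a type. If $k\le\ell$, then $k$ and $\ell$ are levels.
3. If $k\equiv\ell$ are levels, then $k\le\ell$.

*Proof.* Each part of (1) is a simultaneous induction on derivations. The side conditions are stable under substitution, and narrowing inserts Sub after Var.

Part (2) is also an induction. For App, the own rule of $\Pi x{:}A.B$ shows that $B$ is a type, and we substitute. For Hyp, the own rule of $\mathsf{Level}[i,\ell)$ shows that $\ell$ is a level. For Op, the term ${\uparrow}k$ is a level by Op, and the guard $0<{\uparrow}k$ holds by Arith. The other cases follow from their premises using weakening, Op and Univ.

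For (3), Arith and Bound give $k:\mathsf{Level}[0,{\uparrow}k)$. Convert this type to $\mathsf{Level}[0,{\uparrow}\ell)$. Then Hyp gives ${\uparrow}k\le{\uparrow}\ell$, and Arith cancels the successors. ∎

**Lemma 4 (Inversion of subtyping).** If $T\preccurlyeq T'$, then either $T\equiv T'$, or both are convertible to terms headed by the same one of $\mathsf U,\mathsf{Level},\Pi$. If $T\preccurlyeq T'$ has the form of the conclusion of S-Univ, S-Level or S-Pi, then the premises of that rule hold.

*Proof.* We show by induction that either $T\equiv T'$, or $T$ and $T'$ are convertible to the two sides of a derivable instance of one of these three rules. Only S-Trans needs an argument, and only when both premises yield such instances. By Lemma 1 they are instances of the same rule, and the two middle types have convertible components. For S-Univ and S-Level, compose using Lemma 3(3) and Arith. For S-Pi, compose the domains using S-Conv and S-Trans. Then narrow both codomain comparisons to the final domain and compose them in the same way.

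For the second claim, transfer the resulting premises or conversions to the given components, using Lemma 1, Lemma 3(3), S-Conv and narrowing. ∎

**Lemma 5 (Generation).** If $a:C$, then the own rule of $a$ derives $a:T$ for some $T$ such that either $T\preccurlyeq C$, or both $T$ and $C$ are convertible to level types.

*Proof.* Induct on the final uses of Sub and Bound. By Lemma 4, if one side of a subtyping is convertible to a level type, then so is the other. ∎

**Proposition 6 (Embedding).** Reading $\mathsf{Level}{<}\,\ell$ as $\mathsf{Level}[0,\ell)$, every judgement of TTBFL holds in $\mathrm{TTBFL}^+$.

*Proof.* Conv follows from S-Conv. Trans and the rule for constants follow from Op, Level, Hyp, Arith and Bound. Cumul and the universe rule follow from Univ, Hyp, Arith and S-Univ. The rules for $\bot$ and level types follow from $\mathsf U\,0\preccurlyeq\mathsf U\,k$. ∎

**Theorem 7 (Subject reduction).** If $\Gamma\vdash a:A$ and $a\to a'$, then $\Gamma\vdash a':A$.

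*Proof.* By induction on typing.

- *App, contracting its redex.* Suppose $\lambda x{:}A.b:\Pi x{:}C.D$ and $u:C$. Lemmas 5 and 4 give $B$ with $x{:}A\vdash b:B$, with $C\preccurlyeq A$, and with $x{:}C\vdash B\preccurlyeq D$. Narrowing and Sub give $x{:}C\vdash b:D$. Hence $b[u]:D[u]$.
- *Op and Bound.* The reduct $k'$ is a level, either by the induction hypothesis and Op or because it is a constant. Lemma 3(3) gives $k\le k'\le k$, so Arith and Bound give $k'$ the original type.
- *Level.* The reduct $\ell'$ of the bound is a level. If the guard is present, it follows from $i<\ell\le\ell'$.
- *The other cases.* Apply the induction hypothesis to the premises typing the reduced subterm, and reapply the rule. If a binder annotation was reduced, narrow the context; for Lam, also reduce the annotation in the second premise. Restore the original type by S-Conv. ∎

The *values* are constants, abstractions, and terms headed by $\Pi,\mathsf U,\mathsf{Level},\bot$. Evaluation contracts a root redex, or evaluates the function of an application, the argument of $\mathsf{absurd}$, or an operand of $\uparrow$ or $\sqcup$.

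**Theorem 8 (Type safety).** Every reduct of a closed well-typed term is a value or has an evaluation step.

*Proof.* By Lemmas 5 and 4, a value of function type is an abstraction, a value of level type is a constant, and no value has type $\bot$. Progress follows by induction on the term, and Theorem 7 extends it to reducts. ∎

## 5 Consistency, canonicity and normalization

We use one logical relation in two settings. The *closed setting* applies to $\mathrm{TTBFL}^+$, and the *open setting* applies to $\mathrm{TTBFL}^g$. The relation follows the one in [4], which is credited there to Liu. The open setting adds Tait's saturation conditions [14] and values for neutral levels.

### 5.1 Neutral terms and valuations

Give every variable $x$ a declared type $\Omega(x)$, which is a raw term. We require that each term is declared for infinitely many variables, and that the relation "$y$ is free in $\Omega(x)$" is well founded. Such a supply of variables can be built in $\omega$ stages. Every well-formed context can be renamed to agree with $\Omega$, and we assume this when working in a fixed context.

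The *synthesized type* of a neutral term is partially defined, up to conversion, by
$$\mathrm{ty}(x)=\Omega(x),\qquad\mathrm{ty}(\mathsf{absurd}_A\,b)=A,\qquad\mathrm{ty}(e\,a)=B[a]\ \text{ if }\mathrm{ty}(e)\equiv\Pi x{:}A.B.$$
By Lemma 1, it is well defined and invariant under reduction of $e$.

A type checker passes from a level to its bound, then to the bound of that, and so on. As in the metatheory of higher-order subtyping [5], we prove termination of this process together with normalization. The *children* of a normal term $n$ are:

- its immediate subterms, other than the body of a binder;
- all $b[y]$ with $\Omega(y)\equiv A$, if $n$ is $\lambda x{:}A.b$ or $\Pi x{:}A.b$;
- the term $\mathrm{nf}(\mathrm{ty}(n))$, if $n$ is neutral.

Let $H$ be the least set of normal terms that contains $n$ whenever it contains all children of $n$. For neutral $n$ we also require that $\mathrm{nf}(\mathrm{ty}(n))$ exists. The child relation is well founded on $H$.

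An *atom* is a neutral $e\in H$ with $\mathrm{nf}(\mathrm{ty}(e))=\mathsf{Level}[i,\ell)$. We write $\mathrm{fl}(e)=i$ and $\mathrm{ub}(e)=\ell$. A *valuation* $v$ maps atoms to $L$. If $\mathrm{nf}(t)$ is a polynomial in atoms, let $v(t)$ be its value; otherwise $v(t)$ is undefined. A valuation is *admissible* if
$$\mathrm{fl}(e)\le v(e)<v(\mathrm{ub}(e))$$
for every atom $e$ such that $v(\mathrm{ub}(e))$ is defined and exceeds $\mathrm{fl}(e)$. The *floor valuation* $v=\mathrm{fl}$ is admissible by definition.

The two settings have the following parameters.

- *Open.* The valuation $v$ is any admissible one. The set $\mathcal S$ consists of the SN terms with normal form in $H$, and $\mathcal N$ consists of the members of $\mathcal S$ with neutral normal form.
- *Closed.* We put $v(t)=i$ if $t\to^*i$, and leave $v(t)$ undefined otherwise. The set $\mathcal S$ contains all terms, and $\mathcal N$ is empty.

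In both settings, $v$ respects conversion. When it is defined on the operands, it interprets $\uparrow$ as successor and $\sqcup$ as maximum.

### 5.2 The logical relation

Define $[\![A]\!]_\alpha\searrow P$ by recursion on $\alpha\in L$, and inductively for each $\alpha$, by the following clauses. In the open setting, every clause also requires $A$ to have a normal form in $H$.

- If $A\equiv\bot$, take $P=\mathcal N$.
- In the open setting, if $A$ is convertible to a neutral term, take $P=\mathcal N$.
- If $A\equiv\mathsf{Level}[i,\ell)$ and $v(\ell)$ is defined, take $P=\{t\in\mathcal S\mid i\le v(t)<v(\ell)\}$. In the open setting this clause requires $i<v(\ell)$.
- If $A\equiv\mathsf U\,k$ and $v(k)<\alpha$, take $P=\{t\in\mathcal S\mid\exists Q.\ [\![t]\!]_{v(k)}\searrow Q\}$.
- If $A\equiv\Pi x{:}B.C$, with $[\![B]\!]_\alpha\searrow Q$ and $[\![C[u]]\!]_\alpha\searrow R_u$ for every $u\in Q$, take $P=\{t\in\mathcal S\mid\forall u\in Q.\ t\,u\in R_u\}$.

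**Lemma 9 (Functionality).** The relation is invariant under conversion of $A$ and is preserved by increasing $\alpha$. If $[\![A]\!]_\alpha\searrow P$ and $[\![A]\!]_\beta\searrow P'$, then $P=P'$.

*Proof.* Invariance is built into the clauses, and cumulativity is a direct induction. For uniqueness, induct on the first derivation. By Lemma 1, the second uses the same clause with convertible components. In the level and universe clauses, $P$ depends only on the floor and on the value of the level term. In the function clause, apply invariance and the induction hypotheses. ∎

We may therefore write $[\![A]\!]$ for $P$ when it exists. The same argument shows that the interpretation of a universe, level type or function type is given by the corresponding clause applied to its own components.

**Lemma 10 (Closure).** Suppose $[\![A]\!]$ is defined. Then $[\![A]\!]\subseteq\mathcal S$, and the following hold.

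1. If $B,u\in\mathcal S$ and $b[u]\,\vec w\in[\![A]\!]$, then $(\lambda x{:}B.b)\,u\,\vec w\in[\![A]\!]$.
2. In the open setting, $[\![A]\!]$ contains every neutral $e\in\mathcal S$ with $\mathrm{ty}(e)\equiv A$. In particular it contains every variable $y$ with $\Omega(y)\equiv A$.
3. If $A\in\mathcal S$ and $b[u]\in\mathcal S$ for all $u\in[\![A]\!]$, then $\lambda x{:}A.b$ and $\Pi x{:}A.b$ belong to $\mathcal S$.

*Proof.* The inclusion holds in each clause.

For (1), induct on the interpretation. The expanded term belongs to $\mathcal S$ by Lemma 2. In the function clause, append the new argument to $\vec w$. The remaining membership conditions respect conversion.

For (2), induct on the interpretation again. The first two clauses are immediate. In the universe clause, $e$ is interpreted by the neutral clause. In the level clause, $\mathrm{nf}(e)$ is an atom with floor $i$ and bound $\mathrm{nf}(\ell)$. Since $i<v(\ell)$, admissibility gives the claim.

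In the function clause, let $u\in Q$. The neutral term $e\,u$ is SN. The children of its normal form are $\mathrm{nf}(e)$, $\mathrm{nf}(u)$ and $\mathrm{nf}(C[u])$, all of which lie in $H$. So $e\,u\in\mathcal S$, and the induction hypothesis gives $e\,u\in R_u$. Finally, a variable $y$ as in the statement lies in $\mathcal S$ because its only child is $\mathrm{nf}(A)$.

Part (3) is trivial in the closed setting. In the open setting, (2) gives $b[y]\in\mathcal S$ whenever $\Omega(y)\equiv A$. Hence $b$ is SN, and $\mathrm{nf}(b)[y]=\mathrm{nf}(b[y])\in H$ for all such $y$. ∎

### 5.3 Fundamental soundness theorem

Write $\sigma\vDash\Gamma$ if $x\sigma\in[\![A\sigma]\!]$ for every $x{:}A$ in $\Gamma$. Here and below, an assertion about $[\![-]\!]$ or $v$ includes its definedness.

**Theorem 11 (Soundness).** Consider $\mathrm{TTBFL}^+$ in the closed setting or $\mathrm{TTBFL}^g$ in the open setting, and let $\sigma\vDash\Gamma$.

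1. If $\Gamma\vdash a:A$, then $a\sigma\in[\![A\sigma]\!]$.
2. If $\Gamma\vdash k\le\ell$, then $v(k\sigma)\le v(\ell\sigma)$.
3. If $\Gamma\vdash A\preccurlyeq B$, then $[\![A\sigma]\!]\subseteq[\![B\sigma]\!]$.

*Proof.* By simultaneous induction on derivations. A premise "$A$ type" gives $A\sigma\in\mathcal S$ and an interpretation of $A\sigma$. A premise "$k$ level" gives $k\sigma\in\mathcal S$ and a value $v(k\sigma)$. The set $\mathcal S$ contains $\bot$ and the constants, and is closed under $\uparrow,\sqcup,\mathsf U,\mathsf{Level}$. Thus $\mathsf U\,t$ is interpreted at $v(t)+1$ whenever $t\in\mathcal S$ has a value.

- *Var, App, Sub.* Use, respectively, the assumption on $\sigma$, the function clause, and (3).
- *Pi.* The domain is interpreted at $v(k\sigma)$. For each $u\in[\![A\sigma]\!]$, the substitution $(\sigma,x\mapsto u)$ satisfies the extended context. So each codomain instance lies in $\mathcal S$ and is interpreted at $v(k\sigma)$. Apply Lemma 10(3) and the function clause.
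- *Lam.* The second premise interprets the function type. The third gives $b(\sigma,x\mapsto u)\in[\![B(\sigma,x\mapsto u)]\!]$ for every $u\in[\![A\sigma]\!]$. The abstraction lies in $\mathcal S$ by Lemma 10(3), and its applications lie in the required sets by Lemma 10(1).
- *Abs.* In the closed setting, the premise gives $b\sigma\in\varnothing$. In the open setting, $A\sigma,b\sigma\in\mathcal S$. So $\mathsf{absurd}_{A\sigma}\,b\sigma$ is a neutral member of $\mathcal S$ with synthesized type $A\sigma$, and Lemma 10(2) applies.
- *Mty, Univ, Level.* Use the corresponding clause. For Level in the open setting, (2) applied to the guard gives $i<v(\ell\sigma)$. This is the only use of the guard.
- *Op.* We have $k\sigma\in\mathcal S$ and $0\le v(k\sigma)<v({\uparrow}k\sigma)$, so the level clause applies.
- *Bound, Hyp.* These are the two directions of the membership condition in the level clause.
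- *Arith.* Instantiate the valid implication at the values $v(\vec k\sigma)$.
- *Subtyping.* Both sides are interpreted, by the implicit premises. S-Conv and S-Univ follow from Lemma 9. S-Trans and S-Level are immediate. For S-Pi, let $t$ belong to the left side and let $u\in[\![C\sigma]\!]\subseteq[\![A\sigma]\!]$. Then
$$t\,u\in[\![B(\sigma,x\mapsto u)]\!]\subseteq[\![D(\sigma,x\mapsto u)]\!].\qquad∎$$

Subtyping is interpreted by inclusion, so its dependence on typing does not require the semantic equality anticipated in [4, Section 7.2].

**Corollary 12 (Consistency and canonicity).** In the empty context of $\mathrm{TTBFL}^+$, and hence of $\mathrm{TTBFL}^g$, no term has type $\bot$. Every level reduces to a constant. Every type reduces to $\bot$, a function type, some $\mathsf U\,i$, or some $\mathsf{Level}[i,j)$.

*Proof.* Apply Theorem 11 in the closed setting, and use the clauses and confluence. ∎

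**Corollary 13 (Strong normalization).** In $\mathrm{TTBFL}^g$, if $\Gamma\vdash a:A$, then $a$ is SN and $\mathrm{nf}(a)\in H$. If $\Gamma\vdash k\le\ell$, then $v(k)\le v(\ell)$ for every admissible $v$.

*Proof.* In the open setting, the identity substitution satisfies $\Gamma$. This follows by induction on $\Gamma$, since Theorem 11 interprets each declared type and Lemma 10(2) places the variable in it. Now apply Theorem 11. ∎

## 6 Decidable type checking

In this section we work in $\mathrm{TTBFL}^g$ and assume $L<\omega^\omega$. Concrete levels are then tuples of naturals of a fixed length, ordered lexicographically. The order, the maximum, and the operation $(\alpha,n)\mapsto\alpha+n$ for $n\in\mathbb N$ are definable in Presburger arithmetic, whose first-order theory is decidable.

### 6.1 Comparison and subtyping

**Lemma 14 (Neutral typing).** If $e:C$ and $e$ is neutral, then $T=\mathrm{nf}(\mathrm{ty}(e))$ exists and $e:T$. Moreover, either $T\preccurlyeq C$, or both are convertible to level types.

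*Proof.* Induct on $e$, using Lemma 5. Variables and $\mathsf{absurd}$ are immediate, since their types normalize. For $e\,a$, the own rule has premises $e:\Pi x{:}C'.D$ and $a:C'$. By induction and Lemma 4, the normal synthesized type of $e$ is some $\Pi x{:}A.B$ with $C'\preccurlyeq A$ and $x{:}C'\vdash B\preccurlyeq D$. Hence $e\,a:B[a]\preccurlyeq D[a]$. Normalize $B[a]$. ∎

By Lemmas 4 and 5, a well-typed normal application is neutral. A normal level in $\Gamma$ is therefore a polynomial in atoms. By Lemma 14, each of these atoms satisfies $\Gamma\vdash e:\mathsf{Level}[\mathrm{fl}(e),\mathrm{ub}(e))$.

The *support* of finitely many levels is the least set $S$ that contains the atoms of their normal polynomials and, with each $e$, the atoms of $\mathrm{ub}(e)$. The latter are proper descendants of $e$ in $H$. So $S$ is finite by König's lemma, and it is computable. A *solution* on $S$ is a map $v:S\to L$ satisfying $\mathrm{fl}(e)\le v(e)<v(\mathrm{ub}(e))$ for all $e\in S$.

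A derivation may use atoms outside the support. The next lemma shows that they give no further information.

**Lemma 15 (Entailment).** For levels $k,\ell$ in $\Gamma$, we have $\Gamma\vdash k\le\ell$ if and only if $v(k)\le v(\ell)$ for every solution $v$ on their support. This is decidable.

*Proof.* Extend a solution by sending every other atom to its floor. The extension is admissible, so Corollary 13 gives the forward direction. Conversely, Hyp derives all the inequalities that define a solution. One use of Arith then gives $\mathrm{nf}(k)\le\mathrm{nf}(\ell)$, and Lemma 3(3) gives $k\le\ell$. The condition is a Presburger sentence. ∎

**Lemma 16 (Subtyping).** For types $A,B$ in $\Gamma$, the judgement $\Gamma\vdash A\preccurlyeq B$ is decidable.

*Proof.* Normalize both types and apply Lemma 4. Compare two universes or two level types using Lemma 15. Compare two function types recursively; their components are smaller normal terms, and are types by narrowing. In every other case, the normal forms must be identical. ∎

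### 6.2 Finite bases of types

To find the universes containing $\Pi x{:}A.B$, we must bound the level of $B$ without mentioning $x$. There can be several choices. Under
$$z:\mathsf{Level}[0,\omega),\quad y:\mathsf{Level}[1,{\uparrow}{\uparrow}z),\quad x:\mathsf{Level}[0,y),$$
both $y$ and $z$ bound $x$, and they are incomparable. We therefore infer a finite set of types. Xiao and Sun [15] use such bases for $F_{<:}^\top$, following a suggestion of Castagna and Pierce. Here finiteness comes from Dickson's lemma: every subset of a finite product of well-orders has finitely many minimal elements.

**Lemma 17 (Avoidance).** Let $\ell$ be a level in $\Gamma,x{:}A$ with support $S$. Let $S_0$ consist of the members of $S$ that are levels in $\Gamma$. Given $S_0$, one can compute a finite nonempty set $K(\ell)$ of levels in $\Gamma$ such that:

1. $\Gamma,x{:}A\vdash\ell\le k_0$ for every $k_0\in K(\ell)$;
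2. if $k$ is a level in $\Gamma$ and $\Gamma,x{:}A\vdash\ell\le k$, then $\Gamma\vdash k_0\le k$ for some $k_0\in K(\ell)$.

*Proof.* A *candidate* is a level
$$c\sqcup\bigsqcup_{e\in S_0}{\uparrow}^{n_e}e,\qquad c\in L,\quad n_e\in\{-1\}\cup\mathbb N,$$
where $n_e=-1$ means that the summand is omitted. Order candidates componentwise. By Arith, this order implies derivable comparison.

Call a candidate *sufficient* if its value is at least that of $\ell$ under every solution on $S$. Induction along upper bounds shows that each atom of $S$ has a constant bound valid for all solutions, so a sufficient candidate exists. Let $K(\ell)$ be the set of minimal sufficient candidates. It is finite and Presburger definable. We compute it by listing members until the sentence saying that there are no others is true. Lemma 15 gives (1).

For (2), replace each atom of $\mathrm{nf}(k)$ outside $S$ by its floor. The remaining atoms are levels in $\Gamma$, so they belong to $S_0$. Distributing successors and merging summands gives a candidate $k'$ with $\Gamma\vdash k'\le k$. For any solution $v$ on $S$, extended by floors, Corollary 13 gives $v(\ell)\le v(k)=v(k')$. Thus $k'$ is sufficient, and it lies above a member of $K(\ell)$. ∎

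**Theorem 18 (Decidability).** If $L<\omega^\omega$, then it is decidable, given arbitrary $\Gamma$, $a$ and $C$, whether $\Gamma\vdash a:C$ holds in $\mathrm{TTBFL}^g$.

*Proof.* For well-formed $\Gamma$ and a raw term $a$, we compute a finite set $\mathcal B_\Gamma(a)$ of normal types of $a$ such that every type of $a$ is a supertype of some member. This basis decides whether $a$ is a type or a level: look for a universe or a level type in it. By Lemma 16, it also decides $a:C$ for any known type $C$. The theorem follows by checking the declarations of $\Gamma$ in order, then $C$, then $a$.

*The algorithm.* Recursively compute bases for the immediate subterms. Enter a binder only after checking that its annotation is a type. Collect the normal forms of all types allowed by this table.

| Term $a$ | Conditions | Type |
|---|---|---|
| $x$ | $x{:}A\in\Gamma$ | $A$ |
| $i$, ${\uparrow}k$, $k\sqcup\ell$ | the operands are levels | $\mathsf{Level}[0,{\uparrow}a)$ |
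| $\bot$ | none | $\mathsf U\,0$ |
| $\mathsf U\,k$ | $k$ is a level | $\mathsf U\,({\uparrow}k)$ |
| $\mathsf{Level}[i,\ell)$ | $\ell$ is a level and $i<\ell$ | $\mathsf U\,0$ |
| $\mathsf{absurd}_A\,b$ | $A$ is a type and $b:\bot$ | $A$ |
| $b\,u$ | $\Pi x{:}A.B\in\mathcal B_\Gamma(b)$ and $u:A$ | $B[u]$ |
| $\lambda x{:}A.b$ | $B\in\mathcal B_{\Gamma,x:A}(b)$ | $\Pi x{:}A.B$ |
| $\Pi x{:}A.B$ | $\mathsf U\,k\in\mathcal B_\Gamma(A)$, $\mathsf U\,\ell\in\mathcal B_{\Gamma,x:A}(B)$, $k_0\in K(\ell)$ | $\mathsf U\,(k\sqcup k_0)$ |

In the last row, find $S_0$ by computing $\mathcal B_\Gamma(e)$ for each $e$ in the support of $\ell$. Finally, if a collected type is a level type, add the normal form of $\mathsf{Level}[m,{\uparrow}a)$, where $m$ is the value of $a$ under the floor valuation.

*Soundness.* We argue by induction on the recursion. Each row follows from the own rule of $a$ and Sub. The last row uses Lemma 17(1). The abstraction row also uses the nonemptiness in Lemma 17, to show that $\Pi x{:}A.B$ is a type. For the added type, Lemma 15 gives $m\le a$ because polynomials are monotone, so Level and Bound apply. In particular, normalization and the auxiliary procedures are only run on well-formed inputs.

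*Completeness.* Every type given by the own rule of $a$ lies above a collected type. For App, this follows from Lemma 4 and substitution. For Lam it follows from S-Pi, and for Pi from Lemmas 4 and 17(2). The other rules determine their types.

By Lemma 5, it remains to treat the case where a level type was collected and $a:\mathsf{Level}[i,\ell)$. Hyp gives $i\le a$ and ${\uparrow}a\le\ell$. Corollary 13 gives $i\le m$. So the added type lies below $\mathsf{Level}[i,\ell)$ by S-Level.

*Termination.* Only the calls that compute $S_0$ are not structural. First let $a\in H$. We prove by induction on $H$, for all $\Gamma$, that the computation terminates, and that the atoms of $k$ are proper descendants of $a$ whenever $\mathsf U\,k\in\mathcal B_\Gamma(a)$.

Structural calls are on children. For neutral $a$, the table can only produce $\mathrm{nf}(\mathrm{ty}(a))$, which is a child. Other normal applications have empty bases. For $\Pi x{:}A.B$, the induction hypothesis shows that the atoms of $k$ and the whole support of $\ell$ are proper descendants of $a$. Hence the additional calls terminate, and the claim about atoms is preserved. The remaining rows are immediate.

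For arbitrary $a$, use structural induction. The additional calls are on atoms, which belong to $H$. ∎

## 7 Normalization without the guard

We now return to TTBFL with its original rules. From [4] we use confluence, injectivity and disjointness of type formers, weakening, substitution, replacement of a declaration by a convertible type, regularity (the type of a term is a type), and subject reduction. We write $a:A$ when this holds in some well-formed context agreeing with $\Omega$. Two such contexts can be merged.

Define the *depth* of a normal level inductively. Constants have depth $0$. A neutral $k$ has depth $n+1$ if $\mathrm{nf}(\mathrm{ty}(k))=\mathsf{Level}{<}\,\ell$ and $\ell$ has depth $n$. A level assigned no number has infinite depth. For the first hypothesis $f$ of Section 2, the level $f^n\,5$ has depth $n$.

For $\Gamma\vdash a:A$, let $\mathcal G(a)$ be the set of subterms of reducts of $a$. When passing under a binder $x{:}B$, we replace $x$ by any fresh variable declared at $B$. The members of $\mathcal G(a)$ are well typed, and the set is closed under reduction and subterms. We say that $a$ has *bounded depth* if there is an $N\in\mathbb N$ such that $k$ has depth at most $N$ for every normal $\mathsf U\,k\in\mathcal G(a)$. This condition concerns the reducts of $a$, and puts no restriction on other levels used in a typing derivation.

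**Lemma 19 (Generation for TTBFL).**

1. If $\Pi x{:}A.B:\mathsf U\,k$, then $A:\mathsf U\,k$ and $x{:}A\vdash B:\mathsf U\,k$.
2. If one type of a term is convertible to a universe, then all its types are.
3. If $t:T$ and $t\,u$ is well typed, then $T\to^*\Pi x{:}C.D$ with $u:C$ and $t\,u:D[u]$. If also $t\to^*\lambda x{:}A.b$, then $A\equiv C$.

*Proof.* A derivation ends with the own rule of its subject, followed by uses of Conv, Trans and Cumul. For (1), Trans cannot occur, and the other two steps can be repeated on both components.

Define $T\sim T'$ inductively to hold in four cases: $T\equiv T'$; both are convertible to universes; both are convertible to level types; or $T\equiv\Pi x{:}C.D$ and $T'\equiv\Pi x{:}C.D'$ with $D\sim D'$. By injectivity this is an equivalence relation, and it is stable under substitution. Conv, Trans and Cumul preserve the class of the type. Induction on terms now shows that any two types of one term are related. This gives (2). It also gives (3), using confluence, subject reduction and Conv. ∎

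### 7.1 A model that measures levels

We need to compare levels before we know that anything normalizes. We use a graph model [8] in which typing becomes inclusion, an identification reminiscent of pure subtype systems [10]. Carneiro et al. [3] use domain theory for a related purpose, to prove inversion principles without normalization.

Order $W=L\times\{\dots,-2,-1,0\}$ lexicographically, and write ${\downarrow}w=\{w'\in W\mid w'\le w\}$. The set $\mathbb T$ of *tokens* is freely generated by the elements of $W$, by markers $\mathrm{dom}(t)$, and by pairs $X\mapsto t$, where $t$ is a token and $X$ is a finite set of tokens. For $d,d'\subseteq\mathbb T$, put
$$\begin{aligned}
d\cdot d'&=\{t\mid(X\mapsto t)\in d\text{ for some }X\subseteq d'\},\\
\mathrm{fun}(F)&=\{X\mapsto t\mid t\in F(X)\},\\
p(d)&=\{w\in W\mid w<w'\text{ for some }w'\in d\cap W\}.
\end{aligned}$$
Then $\mathrm{fun}(F)\cdot d=F(d)$ for Scott-continuous $F$. Also $p(p(d))\subseteq p(d)$ and $p({\downarrow}(i,-n))={\downarrow}(i,-n-1)$.

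Interpret raw terms as sets of tokens:
$$\begin{gathered}
\|x\|_\rho=\rho(x),\qquad\|i\|_\rho={\downarrow}(i,0),\qquad\|\mathsf{Level}{<}\,\ell\|_\rho=p(\|\ell\|_\rho),\qquad\|\mathsf U\,k\|_\rho=\mathbb T,\\
\|\bot\|_\rho=\varnothing,\qquad\|\mathsf{absurd}_A\,b\|_\rho=\|A\|_\rho,\qquad\|b\,a\|_\rho=\|b\|_\rho\cdot\|a\|_\rho,\\
\|\lambda x{:}A.b\|_\rho=\mathrm{fun}\bigl(d\mapsto\|b\|_{\rho[x\mapsto d\cap\|A\|_\rho]}\bigr),\\
\|\Pi x{:}A.B\|_\rho=\|\lambda x{:}A.B\|_\rho\cup\{\mathrm{dom}(t)\mid t\in\|A\|_\rho\}.
\end{gathered}$$
The interpretation is continuous, hence monotone, in $\rho$, and it commutes with substitution. Call $\rho$ *valid* for $\Gamma$ if $\rho(x)\subseteq\|A\|_\rho$ for each $x{:}A$ in $\Gamma$.

**Lemma 20 (Soundness of the model).** Let $\rho$ be valid for $\Gamma$. If $\Gamma\vdash a:A$, then $\|a\|_\rho\subseteq\|A\|_\rho$. Convertible terms that are well typed in $\Gamma$ have equal denotations at $\rho$.

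*Proof.* The model does not validate untyped $\beta$-conversion, so we use an auxiliary system $\vdash'$. In it, Conv also requires the two types to have equal denotations at every valid environment.

The inclusion holds for $\vdash'$ by induction. It is trivial when the type is a universe, and immediate for Var, Abs, Conv and constants. Trans uses $p(p(d))\subseteq p(d)$. For Lam, the environment $\rho[x\mapsto d\cap\|A\|_\rho]$ is valid for every $d$. For App, since $\|a\|_\rho\subseteq\|A\|_\rho$,
$$\|b\,a\|_\rho\subseteq\|\Pi x{:}A.B\|_\rho\cdot\|a\|_\rho=\|B[a]\|_\rho.$$

The usual inductions give weakening and substitution for $\vdash'$, as well as replacement by a convertible type with equal denotations, and then regularity. The extra condition on Conv survives substitution because, by the inclusion just proved, a well-typed substitution carries valid environments to valid environments.

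Next we show that a reduction step preserves both $\vdash'$-typing and the denotation at valid environments. Induct on typing. For a step inside a term, use the induction hypothesis and reapply the rule. The equality of denotations justifies any replacement or Conv needed afterwards. Under a binder, equality at valid environments suffices, because the argument is intersected with the domain.

For a root step, suppose $\lambda x{:}A.b:\Pi x{:}C.D$ and $u:C$. The first judgement comes from Lam, at some type $\Pi x{:}A.B$, followed only by Conv. So the two function types are convertible and have equal denotations. Their markers show that $A$ and $C$ have equal denotations, which gives $u:A$ and $b[u]:B[u]$. Applying both denotations to $\|u\|_\rho$ gives $\|B[u]\|_\rho=\|D[u]\|_\rho$, so $b[u]:D[u]$. Finally, $\|u\|_\rho\subseteq\|A\|_\rho$ shows that the redex and $b[u]$ have equal denotations.

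By confluence, convertible $\vdash'$-typed terms have equal denotations. With regularity, this shows that the extra condition on Conv always holds. Hence $\vdash'$ and $\vdash$ coincide. ∎

Define $\delta(x)=\|\Omega(x)\|_\delta$ by well-founded recursion. This environment is valid for every context agreeing with $\Omega$. We write $\|a\|$ for $\|a\|_\delta$. Say that a type $T$ *lies in* $k$ if $T':\mathsf U\,k$ for some $T'\equiv T$.

**Lemma 21 (Denotations of levels).**

1. If a well-typed normal level $k$ has finite depth $n$, then $\|k\|={\downarrow}(i,-n)$ for some $i$.
2. If the type $\mathsf U\,\ell$ lies in $k$, then $\|\ell\|\subseteq p(\|k\|)$.
3. If $t$ is well typed in $\Gamma,\Delta$ and $\sigma$ is a well-typed substitution for $\Delta$ fixing $\Gamma$, then $\|t\sigma\|\subseteq\|t\|$.

*Proof.* Every well-typed neutral $e$ has a type $T\equiv\mathrm{ty}(e)$ with $\|e\|=\|T\|$. This holds by definition for variables and $\mathsf{absurd}$. For applications it follows from Lemmas 19(3) and 20. Part (1) is then an induction on $n$.

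For (2), passing to a reduct lets us assume $\mathsf U\,\ell:\mathsf U\,k$. The own rule has a premise $\ell:\mathsf{Level}{<}\,k'$, which gives $\|\ell\|\subseteq p(\|k'\|)$. By Lemma 20, the subsequent uses of Conv preserve the denotation of the universe level, and those of Cumul can only enlarge its image under $p$.

For (3), put $\delta'(x)=\|x\sigma\|$. Induction along $\Delta$ gives
$$\delta'(x)\subseteq\|\Omega(x)\|_{\delta'}\subseteq\|\Omega(x)\|_\delta=\delta(x).$$
Now use monotonicity. ∎

### 7.2 Descent through types

For types $T,T'$, write $T\succ T'$ if $T\to^*\Pi x{:}C.D$ and either $T'\equiv C$, or $T'\equiv D[u]$ for some $u:C$. This relation respects conversion and well-typed substitution. By Lemma 19(1), if $T$ lies in $k$ and $T\succ T'$, then $T'$ lies in $k$.

View a normal type $A$ as a binary tree by splitting each $\Pi$ into its domain and codomain, opening binders with distinct fresh variables. Its leaves are $\bot$, level types, universes and neutral terms. An *instance* of a node is its image under a well-typed substitution for the variables bound above it. A leaf is *flexible* if it is $x\,\vec u$ with $x$ bound above it. Instances of the other leaves keep their shape. Put
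$$\mu(A)=\bigcup\{\|\ell\|\mid\mathsf U\,\ell\text{ is a leaf of }A\}.$$

**Lemma 22 (Flexible leaves).** Let $A$ be a normal type whose universe leaves have levels of finite depth. If $A$ has a flexible leaf, then it has a universe leaf. Every instance of a flexible leaf lies in some $k$ with $\|k\|\subseteq\mu(A)$.

*Proof.* Induct on the flexible leaves from left to right. Consider $x\,u_1\cdots u_m$, instantiated by $\sigma$. The declared type of $x$ is a node
$$T_0=\Pi y_1{:}C_1\dots\Pi y_r{:}C_r.\,E,$$
where $r\ge0$ and $E$ is an earlier leaf.

Lemma 19(3) gives $T_0\succ\dots\succ T_m$ with $x\,u_1\cdots u_s:T_s$. By Lemma 19(2), $T_m$ reduces to some $\mathsf U\,k$. Hence $m\ge r$, and our instance lies in $k\sigma$. The type $T_r\sigma$ is convertible to the instance $E\sigma'$, where $\sigma'$ agrees with $\sigma$ on the variables bound before $x$ and sends each $y_s$ to $u_s\sigma$. This instance is convertible to a function type or a universe. So $E$ is a universe or is flexible.

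- If $E=\mathsf U\,\ell$, then $m=r$ and $k\sigma\equiv\ell\sigma'$. Lemma 21(3) gives $\|k\sigma\|\subseteq\|\ell\|\subseteq\mu(A)$.
- If $E$ is flexible, then by induction $A$ has a universe leaf, and $E\sigma'$ lies in some $k'$ with $\|k'\|\subseteq\mu(A)$. So $\mathsf U\,(k\sigma)$ also lies in $k'$. Lemma 21(2) gives $\|k\sigma\|\subseteq p(\mu(A))\subseteq\mu(A)$. The last inclusion holds because $\mu(A)$ is downward closed by Lemma 21(1). ∎

**Lemma 23 (No infinite descent).** If $a$ has bounded depth, there is no sequence $T_0\succ T_1\succ\cdots$ in which infinitely many members are convertible to normal types in $\mathcal G(a)$.

*Proof.* Let $N$ bound the depth, and suppose there is such a sequence. Take $T_n\equiv A$ with $A\in\mathcal G(a)$ normal. The next members of the sequence are convertible to instances of successive nodes of $A$, until a leaf is reached. The sequence continues, so that leaf is flexible.

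By Lemmas 22 and 21(1), $\mu(A)={\downarrow}w$ for some $w\in L\times\{-N,\dots,0\}$, and all later members lie in some $k$ with $\|k\|\subseteq{\downarrow}w$. Choose a later member convertible to a normal $A'\in\mathcal G(a)$. Then $A':\mathsf U\,k$ by subject reduction. Lemmas 19(1) and 21(2) give $\mu(A')\subseteq p({\downarrow}w)$.

The same argument applies to $A'$, so $\mu(A')={\downarrow}w'$ with $w'<w$. Repeating it gives an infinite descending sequence in the well-order $L\times\{-N,\dots,0\}$, which is impossible. ∎

### 7.3 The normalization criterion

**Theorem 24 (Bounded depth implies normalization).** If $\Gamma\vdash a:A$ in TTBFL and $a$ has bounded depth, then $a$ is SN.

*Proof.* Write $\mathcal G=\mathcal G(a)$. Put $u\lhd t$ if $t\,\vec w\,u\in\mathcal G$ for some $\vec w$ such that $t\,\vec w$ has an abstraction as its normal form.

*The relation $\lhd$ is well founded.* Suppose $t_{n+1}\lhd t_n$ for all $n$, with witnesses $\vec w_n$. Let $A_{n+1}$ be the annotation of the abstraction $\mathrm{nf}(t_n\,\vec w_n)$. It is a normal type in $\mathcal G$, and $t_{n+1}:A_{n+1}$ by Lemma 19(3). For $n\ge1$, apply that lemma along $\vec w_n$, starting from $t_n:A_n$. This gives a nonempty chain $A_n\succ\dots\succ A_{n+1}$. Concatenating these chains contradicts Lemma 23.

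*Good terms.* By recursion on $\lhd$, call $t\in\mathcal G$ *good* if $t\,u_1\cdots u_m$ is SN whenever it belongs to $\mathcal G$ and each $u_s$ is a good term with $u_s\lhd t$. The case $m=0$ shows that good terms are SN.

The restriction $u_s\lhd t$ can now be dropped. Let $t,u_1,\dots,u_m$ be good, with $t\,\vec u\in\mathcal G$. By induction on $m$, all proper prefixes $t\,u_1\cdots u_{s-1}$ are SN. If they all normalize to abstractions, then every $u_s\lhd t$, and the definition applies. Otherwise some prefix never reduces to an abstraction, and applying it to SN arguments gives an SN term.

It follows that an application in $\mathcal G$ of one good term to another is good. An SN member of $\mathcal G$ that never reduces to an abstraction is also good.

*Every member of $\mathcal G$ is good.* We show by induction on a raw term $b$ that $b\sigma$ is good whenever $b\sigma\in\mathcal G$ and $\sigma$ maps each variable to a variable or a good term. Variables and applications were just covered. For any other former, the induction hypothesis shows that the immediate subterms are SN, so $b\sigma$ is SN. This settles every case except abstraction.

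Let $b=\lambda x{:}C.c$, and suppose $(b\sigma)\,u\,\vec w\in\mathcal G$ with $u,\vec w$ good. Its reduct $c(\sigma,x\mapsto u)\,\vec w$ belongs to $\mathcal G$. The head $c(\sigma,x\mapsto u)$ is good by induction, so this reduct is SN. By Lemma 2, $(b\sigma)\,u\,\vec w$ is SN. Hence $b\sigma$ is good.

Taking $b=a$ and the identity substitution finishes the proof. ∎

**Corollary 25.** The following hold in every well-formed TTBFL context, consistent or not.

1. Suppose $a$ is well typed and each normal universe in $\mathcal G(a)$ has a level of finite depth. Then $a$ is SN if and only if these depths are bounded.
2. A well-typed term is SN if each universe in it is indexed by a constant or by a context variable of finite depth.
3. No normal level $k$ of finite depth satisfies $k:\mathsf{Level}{<}\,k$ or $\mathsf U\,k:\mathsf U\,k$.

*Proof.* For (1), one direction is Theorem 24. Conversely, an SN term has finitely many reducts, so $\mathcal G(a)$ is finite up to the choice of fresh names. For (2), reduction creates no new universes, so Theorem 24 applies. For (3), either judgement would give ${\downarrow}w\subseteq p({\downarrow}w)$ by Lemmas 20 and 21, which is false. ∎

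## 8 Conclusion and future work

The four theorems of Chan and Weirich extend to level operators and contravariant subtyping. When level types are required to be inhabited, the theory is also strongly normalizing, and its type checking is decidable for $L<\omega^\omega$. Both results rest on the fact that a stuck level can always be given its floor as its value. In the original TTBFL, a term can diverge only if no finite bound covers the depths of the universe levels in its reducts.

Three extensions remain to be studied. The first is to make the laws of $\uparrow$ and $\sqcup$ definitional. At present $\mathsf U\,(x\sqcup y)$ and $\mathsf U\,(y\sqcup x)$ are subtypes of each other, but $F\,(x\sqcup y)$ and $F\,(y\sqcup x)$ are distinct for a variable $F$. The second is to add inductive types; the argument of Section 7.2 uses the absence of large elimination. The third is the level eliminator proposed in [4], whose computation rule unfolds indefinitely under a binder and would need to be restricted.
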